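# The Optimal Regret of Infinitely Many-Armed Bandits with Unknown Value Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the infinitely many-armed bandit problem with deterministic rewards, when neither the tail of the value distribution nor its maximal value is known. Under a growth assumption on the tail, David and Shimkin gave fixed-horizon algorithms whose regret is within a logarithmic factor of their lower bound. We close this gap. We identify an explicit function $H(n)$ of the distribution, and give one algorithm whose regret is $O(H(n))$ under the same assumption. The algorithm needs no parameters or time horizon, and never returns to a discarded arm. A matching lower bound for adaptive algorithms holds for each individual distribution whose maximal value is below the known upper limit on the rewards. The logarithmic factor thus disappears for polynomial tails, but is unavoidable in the worst case. The dependence of our bound on the constant in the assumption is also optimal.

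## 1 Introduction

An agent faces an unlimited pool of arms, whose values are drawn independently from an unknown distribution. Pulling an arm yields its value, and thereby reveals it. At each step the agent either tries a new arm or reuses an old one, and its performance is measured by the cumulative regret relative to the maximal value $\mu^*$ in the pool. Since $\mu^*$ is unknown, the agent must infer from the observed values how much could still be gained by further search.

This problem was studied by David and Shimkin [6]. They proved a lower bound of order $1/\epsilon^*(n)$ on the $n$-step regret, where $\epsilon^*(n)$ is the fraction of top arms that balances the cost of searching against the cost of settling. Their main results [6, Theorems 4 and 5] give regret $O(\ln(n)/\epsilon^*(n))$ for an unknown distribution and a known horizon, under a growth assumption on the tail with an unknown constant $C$ (Assumption 1 below).

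We show that neither bound has the correct order for all distributions. The correct order is given by a function $H(n)$, defined in (2). We improve on [6] in the following respects.

- **Optimal order.** Our algorithm has regret $O(H(n))$ (Theorem 4). No algorithm with such a guarantee has regret of smaller order on any single distribution with $\mu^*<1$ (Theorem 1).
- **The logarithmic factor.** We remove it for all polynomial tails, including those that violate Assumption 1 (Corollary 1 and Theorem 5). We also show that it cannot be removed under Assumption 1 alone (Theorem 2).
- **Dependence on $C$.** As $C\to0$, our regret exceeds $H(n)$ by a factor of order at most $1/(C\ln(1/C))$, and this order is optimal (Theorem 3).
- **Horizon and retention.** The upper bounds hold at all times simultaneously, with non-retainable arms. The lower bounds allow a known horizon and retainable arms.

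The closest later work is [7], which attains the order $1/\epsilon^*(n)$, also in anytime and non-retainable versions, with sample sizes computed from a known tail function. Deterministic rewards with a known distribution appear in [4]. For stochastic rewards, [1], [2] and [13] assume that the distribution or its tail exponent is known. An algorithm that does not need the exponent is given in [5], in a model where the best possible mean is known.

More broadly, adaptation to an unknown distribution is possible for the simple regret, where search is not penalized [3], [12]. For the cumulative regret, it is impossible to adapt to an unknown proportion of optimal arms [10], and there is a similar obstruction for continuum-armed bandits [9]. Our lower bounds use the idea behind these negative results, which goes back to [11]: compare the given instance with one that hides better arms. Here the hidden arms must also respect Assumption 1. The non-retainable model is related to optimal stopping with an unknown distribution [8], where rejected observations carry no cost.

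Section 2 sets up the model, and Sect. 3 contains the lower bounds and some examples. The algorithm and the main upper bound appear in Sect. 4. Section 5 treats tails outside Assumption 1, and Sect. 6 concludes.

## 2 Model Formulation

The values of new arms are independent samples from a distribution $F$ on $[0,1]$, whose support has maximum $\mu^*$. We exclude point masses, for which the regret is zero. With *retainable* arms, any earlier arm may be pulled again. With *non-retainable* arms, only the most recent one may be. Algorithms may be randomized.

**Definition 1.** *If $r(t)$ is the value of the arm pulled at time $t$, the regret is*

$$regret(n)=E\left[\sum_{t=1}^n(\mu^*-r(t))\right].$$

We use the following notation, adding the distribution as a subscript when needed.

- The *tail function* is $D(\epsilon)=\inf\{x: P(\mu^*-\boldsymbol\mu\le x)\ge\epsilon\}$ for $0<\epsilon\le1$, where $\boldsymbol\mu\sim F$. It is nondecreasing and left-continuous.
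- We write the value of an arm as $\mu^*-D(U)$, where its unobserved *rank* $U$ is uniform on $(0,1)$. We call $D(U)$ the *loss* of the arm. The ordered ranks in a sample are $U_{(1)}<U_{(2)}<\cdots$.
- $\Delta=\mu^*-E[\boldsymbol\mu]=\int_0^1D(u)\,du$ is the mean loss of a new arm. Note that $D(1/2)\le2\Delta$ and $0<\Delta\le D(1)\le1$.
- $\epsilon^*(n)=\sup\{\epsilon\in(0,1]:n\epsilon D(\epsilon)\le1\}$, as in [6]. Left-continuity gives $nD(\epsilon^*(n))\le1/\epsilon^*(n)$.
- $\varphi(s,t)=s\ln(1+t/s)$ for $s>0$, $t\ge0$. This function is nondecreasing in both arguments, homogeneous of degree one, subadditive in $t$, and at most $t$.

Let $Q$ be the number of new arms pulled by time $n$, and let $U_i$ be the rank of the $i$-th new arm. The event $\{Q\ge i\}$ is independent of $U_i$. Hence, for any algorithm,

$$E\left[\sum_{i=1}^QD(U_i)\right]=\Delta E[Q],\qquad P\left(\min_{i\le Q}U_i<\epsilon\right)\le\epsilon E[Q].\tag{1}$$

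**Definition 2.** *The adaptive complexity of $F$ is*

$$H(n)=\sup_{0<\epsilon\le1}\frac{\Delta}{\epsilon}\ln\left(1+\frac{n\epsilon D(\epsilon)}{\Delta}\right)=\sup_{0<\epsilon\le1}\varphi\left(\frac\Delta\epsilon,nD(\epsilon)\right).\tag{2}$$

*An algorithm is $B$-competitive on a class of distributions at time $n$ if $regret_G(n)\le B\max(1,H_G(n))$ for every $G$ in the class.*

The following assumption is the one made in [6].

**Assumption 1.** *For some $C>0$, $D(2\epsilon)\ge(1+C)D(\epsilon)$ for all $0<\epsilon\le\frac12$.*

We denote by $\mathcal F_C$ the class of distributions that satisfy it with constant $C$, and put $\gamma=1+1/C$.

*Remark 1.* The function $H(n)$ compares with $\epsilon^*=\epsilon^*(n)$ as follows.

(a) For $n\ge2$,

$$\frac{\Delta\ln2}{\epsilon^*}\le H(n)\le\frac{\ln(1+n)}{\epsilon^*}.\tag{3}$$

For the first inequality let $\epsilon\downarrow\epsilon^*$ in (2), or take $\epsilon=1$ if $\epsilon^*=1$. For the second, the terms of (2) with $\epsilon\le\epsilon^*$ are at most $nD(\epsilon^*)\le1/\epsilon^*$, and the others are at most $\varphi(1/\epsilon^*,n)$.

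(b) Suppose that, for some $M\ge1$ and $r\ge0$,

$$D(m\epsilon)\le Me^{rm}D(\epsilon)\quad\text{whenever }m\ge1,\ m\epsilon\le1.\tag{4}$$

A condition of this type is used in [7] for known tails. The term of (2) at $\epsilon=m\epsilon^*$ is then at most $\ln(1+mMe^{rm})/(m\epsilon^*)$. It follows that $H(n)\le(1+r+\ln M)/\epsilon^*$.

## 3 Lower Bounds and Some Examples

In this section the arms are retainable and the algorithm may depend on $n$. Our first result states that an algorithm which performs well throughout a class must pay $H(n)$ on each individual distribution.

**Theorem 1.** *Let $0<C\le1$ and $B\ge1$, and consider an algorithm that is $B$-competitive on $\mathcal F_{C/2}$ at time $n$. For every $F\in\mathcal F_C$ with $\mu^*<1$ and $H_F(n)\ge1$,*

$$regret_F(n)\ge\frac{H_F(n)}{9\ln\big(16B/(1-\mu^*)\big)}.$$

The condition $H_F(n)\ge1$ holds for all large $n$, since $H_F(n)\ge\Delta\ln(1+n)$. The case $\mu^*=1$ is different in nature, because an agent that observes the value $1$ knows it to be optimal.

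The proofs in this section rely on the following lemma. For $0<q\le1$ and $0<h\le1-\mu^*$, let $F_{q,h}$ be the distribution that gives the value $\mu^*+h$ with probability $p=q/(1+q)$, and a sample from $F$ otherwise. For $G=F_{q,h}$ we have $\Delta_G\le\Delta+h$ and

$$D_G(v)=\begin{cases}0,&v\le p,\\ h+D\big((1+q)v-q\big)\le h+D(v),&v>p.\end{cases}\tag{5}$$

**Lemma 1.** *Fix an algorithm, and let $R=regret_F(n)$ and $G=F_{q,h}$.*

*(a) For $0<\epsilon\le1$ and $x=n\epsilon D(\epsilon)/\Delta$, we have $R\ge\frac\Delta\epsilon\cdot\frac{x}{1+x}$.*

*(b) $regret_G(n)\ge nh\exp(-qR/\Delta)$.*

*(c) If $F\in\mathcal F_C$, $0<C'<C$ and $h\le\frac{C-C'}{C'(1+C)}D(q)$, then $G\in\mathcal F_{C'}$.*

*Proof.* (a) By (1), $E[Q]\le R/\Delta$. If no sampled rank is below $\epsilon$, every pull loses at least $D(\epsilon)$. Thus $R\ge nD(\epsilon)(1-\epsilon R/\Delta)$, which rearranges to the claim.

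(b) Generate the arms of $G$ from those of $F$ by replacing each value with $\mu^*+h$, independently with probability $p$. Run the algorithm on both sequences with the same internal randomness, and let $Q$ refer to the run under $F$. If none of the first $Q$ arms is replaced, the runs coincide, and every pull loses at least $h$ under $G$. By Jensen's inequality, this event has probability $E[(1+q)^{-Q}]\ge e^{-qE[Q]}\ge e^{-qR/\Delta}$.

(c) Only $p<v\le1/2$ needs checking. Put $u=(1+q)v-q$. Then $D_G(2v)=h+D(2u+q)$, and $D(u)\le D(2u+q)/(1+C)$. Therefore

$$D_G(2v)-(1+C')D_G(v)\ge\frac{C-C'}{1+C}D(2u+q)-C'h\ge0.\qquad\square$$

Letting $\epsilon\downarrow\epsilon^*(n)$ in (a), or taking $\epsilon=1$ if $\epsilon^*(n)=1$, gives

$$regret(n)\ge\frac{\Delta}{2\epsilon^*(n)},\tag{6}$$

which is a version of [6, Theorem 1]. The additional cost of not knowing $F$ comes from (b).

*Proof of Theorem 1.* Write $H=H_F(n)$, $R=regret_F(n)$ and $\ell=\ln(16B/(1-\mu^*))$, so that $\ell>2$.

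Let $\tilde D=\min(D,2\Delta)$. If $\tilde D(\epsilon)\ne D(\epsilon)$, then $\epsilon>1/2$, and replacing $D(\epsilon)$ by $\tilde D(\epsilon)$ lowers the corresponding term of (2) by at most

$$2\Delta\ln\frac{D(\epsilon)}{2\Delta}\le\frac{D(\epsilon)}e<\frac H2.$$

Hence we can fix $\epsilon$ such that

$$\sigma y\ge\frac H2,\qquad\text{where }\sigma=\frac\Delta\epsilon,\quad y=\ln\left(1+\frac{n\tilde D(\epsilon)}\sigma\right).$$

Put $\eta=(1-\mu^*)/2$, $h=\eta\tilde D(\epsilon)$ and $G=F_{\epsilon,h}$. Since $h\le D(\epsilon)/2\le D(\epsilon)/(1+C)$, Lemma 1(c) gives $G\in\mathcal F_{C/2}$.

We next bound $H_G(n)$. Only $v>p\ge\epsilon/2$ contributes to the supremum. For such $v$, let $v'=\max(v,\epsilon)\le2v$. As $h\le\Delta$, we have $\Delta_G/v\le4\Delta/v'$, and (5) gives $D_G(v)\le2D(v')$. By the monotonicity and homogeneity of $\varphi$, it follows that $H_G(n)\le4H$.

Competitiveness and Lemma 1(b) now yield

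$$nh\,e^{-R/\sigma}\le4BH\le8B\sigma y.$$

Since $nh=\eta\sigma(e^y-1)\ge\eta\sigma ye^{y/2}$, we obtain $R\ge\sigma(y/2-\ell)$. If $y\ge4\ell$, this gives $R\ge\sigma y/4\ge H/8$. If $y<4\ell$, we apply Lemma 1(a), where $x\ge e^y-1\ge y$, and get

$$R\ge\frac{\sigma y}{1+y}\ge\frac{H}{2+8\ell}\ge\frac H{9\ell}.\qquad\square$$

The next bound places no condition on the algorithm.

**Theorem 2.** *Let $0<a\le1/2$ and $na^2\ge2$. For every algorithm there is a distribution in $\mathcal F_{1/2}$ with $a\le\epsilon^*(n)\le2a$ and*

$$regret(n)\ge\frac{\ln(na^2)}{12\,\epsilon^*(n)}.$$

Taking $a=n^{-\alpha}$ with $0<\alpha<1/2$ shows that a factor of order $\ln n$ can be necessary even when $1/\epsilon^*(n)$ is polynomial in $n$.

*Proof.* Let $F$ have $\mu^*=1/2$, with $D(\epsilon)=0$ for $\epsilon\le a$ and $D(\epsilon)=\epsilon/2$ otherwise. Then $F\in\mathcal F_1$ and $\Delta\ge3/16$. By Lemma 1(c), $G=F_{2a,a/2}\in\mathcal F_{1/2}$. Since $na^2\ge2$, we have $\epsilon_F^*(n)=a$ and $\epsilon_G^*(n)=2a/(1+2a)\in[a,2a]$.

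Write the larger of the two regrets as $B/a$. Lemma 1(b) gives $B/a\ge(na/2)e^{-32B/3}$. Thus $na^2\le2Be^{32B/3}\le e^{12B}$, and the claim follows. □

Our last lower bound concerns the constant $C$.

**Theorem 3.** *Let $0<C\le1/2$, $n\ge C^{-2}$ and $B\ge1$. Suppose that an algorithm has regret at most $B\sqrt n$ for the uniform distribution on $[0,1/2]$. Then, for some $G\in\mathcal F_C$,*

$$regret_G(n)\ge\frac1{660B^2}\cdot\frac{\gamma}{\ln(1+\gamma)}\max(1,H_G(n)).$$

*Proof.* The uniform distribution $F$ has $D(\epsilon)=\epsilon/2$ and $\Delta=1/4$, and lies in $\mathcal F_1$. Let $q=1/(4B\sqrt n)$, $h=q/(8C)\le1/32$ and $G=F_{q,h}$. By Lemma 1(b,c), $G\in\mathcal F_C$ and

$$regret_G(n)\ge\frac{nh}e=\frac{\sqrt n}{32eBC}.$$

Also $\Delta_G\le1/2$. For $v>p\ge q/2$, (5) and the subadditivity of $\varphi$ give

$$\varphi\left(\frac{\Delta_G}v,nD_G(v)\right)\le\frac{\ln(1+nhq)}q+\frac{\ln(1+nv^2)}{2v}\le4B\sqrt n\ln\gamma+\frac{\sqrt n}2,$$

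where we used $nhq\le1/C$ and $\ln(1+t^2)\le t$. Hence $\max(1,H_G(n))\le5B\sqrt n\ln(1+\gamma)$. The claim follows from $1/C\ge2\gamma/3$ and $240e<660$. □

For $C=n^{-1/2}$ and fixed $B$, this proof gives linear regret. Some restriction on the tail is therefore necessary.

We now evaluate $H(n)$ on the three types of distributions considered in [6, Sect. 3].

1. Let $P(\boldsymbol\mu\ge\mu^*-x)=\Theta(x^\beta)$ as $x\to0$. Then $D(\epsilon)=\Theta(\epsilon^{1/\beta})$, so (4) holds. Both $H(n)$ and $1/\epsilon^*(n)$ are $\Theta(n^{\beta/(\beta+1)})$.
2. Let $F$ be uniform with an added atom at $\mu^*$. Then $1/\epsilon^*(n)$ is bounded, whereas $H(n)=\Theta(\ln n)$.
3. Let $D(\epsilon)=\mu^*e^{-c/\epsilon}$ with $c>0$. Then $1/\epsilon^*(n)=\Theta(\ln n)$, whereas $H(n)=\Theta(\ln^2n)$. This follows from (3) and the choice $\epsilon=2c/\ln n$ in (2).

The last two examples satisfy Assumption 1. For them, when $\mu^*<1$, Theorem 1 raises the lower bound by a full logarithmic factor.

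## 4 Unknown Tail Function

The algorithm works in phases of doubling size. Each phase finds a good arm and decides how long to stay with it. It is specified by positive weights $w_0=1,w_1,w_2,\dots$, which are fixed independently of $F$ and $n$. For a batch of arms, $V(j)$ denotes the $j$-th largest value, counting repetitions.

**Algorithm 1 (WG – Weighted Gaps).** For $K=4,8,16,\dots$, perform the following phase.

1. Pull $K$ new arms, and compute $A_K=\sum_{j=1}^K\big(V(1)-V(j)\big)$.
2. Pull another $K$ new arms. From this second batch compute
$$S_K=\sum_{j=1}^{K-1}w_j\big(V(1)-V(j+1)\big).$$
Set $T_K=\lfloor\min(A_K/S_K,\,1/w_K)\rfloor$, where $A_K/S_K=\infty$ if $S_K=0$.
3. Pull another $2K$ new arms, and take their second largest value as a threshold. Then pull new arms until one is at least as large as the threshold.
4. Pull that arm $T_K$ more times.

No discarded arm is used again, so the algorithm applies to both retention models.

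Three ingredients come from [6]: measuring the tail by gaps between top values, using fresh samples to remove dependence, and using an order statistic as an acceptance threshold. The algorithms there test a single gap, at a depth of order $\ln n$, which makes an error polynomially unlikely and costs the logarithmic factor. We combine the gaps at all depths, and use them to set a duration. Misleadingly small gaps are allowed to occur. The weights ensure that the probability of such an error decays faster than its cost grows.

**Theorem 4.** *Let $w_j=(2/3)^j$. For every $C>0$, $F\in\mathcal F_C$ and $n\ge1$, the regret of the WG Algorithm satisfies*

$$regret(n)\le1440\max(1,H(n))+118\,\gamma\min\left(\frac1{\epsilon^*(n)},\frac{H(n)}{\ln(1+\gamma)}\right).\tag{7}$$

In particular, the algorithm is $O(\gamma/\ln(1+\gamma))$-competitive on every class $\mathcal F_C$ at all times, which matches Theorem 3. By (3), the bound (7) is never of larger order than those of [6, Theorems 4 and 5]. The improvement is in the order, and we have not optimized the numerical constants. Combining (7) with Theorem 1, Remark 1 and (6) gives the following.

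**Corollary 1.** *Let $F\in\mathcal F_C$ with $C\le1$, let $w_j=(2/3)^j$, and let $n\to\infty$.*

*(a) If $\mu^*<1$, the WG Algorithm has regret $\Theta(H(n))$. Every algorithm that is $O(1)$-competitive on $\mathcal F_{C/2}$ has regret $\Omega(H(n))$ on $F$.*

*(b) If (4) holds, the WG Algorithm has regret $\Theta(1/\epsilon^*(n))$. This order is optimal even among algorithms that know $F$ and $n$.*

The proof of Theorem 4 uses two lemmas, one for the repeated pulls and one for the new arms. We state them for general weights, for use in Sect. 5. We let the algorithm run forever, so that all phases are defined. Different phases are then independent.

**Lemma 2.** *Let $b\ge2$. Suppose that $D(b\epsilon)\ge(1+C)D(\epsilon)$ for all $\epsilon\le1/b$, and that $1/w_j\le W(1+1/b)^j$ for all $j$. Then, for every $0<\epsilon\le1$, the expected loss incurred in step 4 by time $n$ is at most*

$$nD(\epsilon)+39(b+1)W\frac{\gamma\Delta}\epsilon.$$

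*Proof.* We first show that, for every $K$ and $0<z\le1$,

$$E[T_K]\,D(z)\le(b+1)We^{Kz/2}\big(D(z)+\gamma K\Delta\big).\tag{8}$$

We may assume $D(z)>0$. For the ranks of the batch in step 2, define

$$J_1=\#\{i:U_i<bU_{(1)}\},\qquad J_2=\#\{i:U_i<z\},\qquad J=\max(J_1,J_2)\ge1.$$

If $J<K$, then $U_{(J+1)}\ge\max(bU_{(1)},z)$. Hence $D(U_{(1)})\le D(U_{(J+1)})/(1+C)$, and

$$S_K\ge w_J\big(D(U_{(J+1)})-D(U_{(1)})\big)\ge\frac{w_JD(z)}\gamma.$$

If $J=K$, then $T_K\le1/w_J$ by definition. In both cases, with $\lambda=1+1/b$,

$$T_KD(z)\le W\lambda^J\big(D(z)+\gamma A_K\big).\tag{9}$$

Given $U_{(j)}$, the $j-1$ smaller ranks are distributed as an independent uniform sample from $(0,U_{(j)})$. So, for $j\le K$,

$$P(J_1\ge j)=P\big(U_{(1)}>U_{(j)}/b\big)=(1-1/b)^{j-1}.$$

Thus $J_1$ is stochastically dominated by a geometric variable with parameter $1/b$, and

$$E[\lambda^{J_1}]\le\frac{\lambda/b}{1-\lambda(1-1/b)}=b+1.$$

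Since $J_2$ is binomial, $E[\lambda^{J_2}]=(1+z/b)^K\le e^{Kz/2}$. From $\lambda^J\le\lambda^{J_1}+\lambda^{J_2}-1$ we get $E[\lambda^J]\le(b+1)e^{Kz/2}$. Finally, $A_K$ is independent of $J$, and $E[A_K]\le K\Delta$ because $V(1)\le\mu^*$. Taking expectations in (9) proves (8).

Now let $Z_K$ be the second smallest rank among the $2K$ arms that determine the threshold in step 3. It is independent of $T_K$. As $K\ge4$, its density satisfies

$$2K(2K-1)z(1-z)^{2K-2}\le4K^2ze^{-3Kz/2}.\tag{10}$$

The arm used in step 4 has loss at most $D(Z_K)$. By time $n$, the phases with $Z_K\le\epsilon$ therefore contribute at most $nD(\epsilon)$ in total. By (8) and (10), the expected contribution of the other phases is at most

$$\sum_KE\big[T_KD(Z_K)\mathbf 1\{Z_K>\epsilon\}\big]\le4(b+1)W\int_\epsilon^1\sum_KK^2ze^{-Kz}\big(D(z)+\gamma K\Delta\big)\,dz.\tag{11}$$

The intervals $(K/2,K]$ are disjoint, and $\int_{K/2}^Kt^{m-1}e^{-zt}dt\ge(1-2^{-m})K^me^{-Kz}/m$. Summing over $K$ for $m=2$ and $m=3$ gives

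$$\sum_KK^2e^{-Kz}\le\frac8{3z^2},\qquad\sum_KK^3e^{-Kz}\le\frac{48}{7z^3}.$$

So the integral in (11) is at most

$$\frac83\int_\epsilon^1\frac{D(z)}z\,dz+\frac{48}7\gamma\Delta\int_\epsilon^1\frac{dz}{z^2}\le\frac{200}{21}\cdot\frac{\gamma\Delta}\epsilon.$$

The lemma follows, since $800/21<39$. □

For a sample of $K$ ranks, define $\Psi_K=\sum_{j=0}^{K-1}w_jE[D(U_{(j+1)})]$.

**Lemma 3.** *Let $K_0\ge40/\Delta$. Suppose that every phase size $K\ge K_0$ satisfies*

$$1/w_K\ge n\qquad\text{and}\qquad n\Psi_K\le K\Delta/12.\tag{12}$$

*Then the expected loss incurred in steps 1–3 by time $n$ is at most $36\Delta K_0$.*

*Proof.* We claim that a phase with $K\ge K_0$ lasts fewer than $n$ steps with probability at most $1/4$. This is clear for $K\ge n$, so let $K<n$. By (12), $T_K<n$ implies $A_K<nS_K$. In terms of the ranks of step 1,

$$A_K=\sum_{i=1}^KD(U_i)-KD(U_{(1)})\ge\sum_{i=1}^KD(U_i)-nD(U_{(1)}).$$

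Hence $T_K<n$ implies that

$$\sum_{i=1}^KD(U_i)\le\frac{K\Delta}2\qquad\text{or}\qquad n\big(D(U_{(1)})+S_K\big)\ge\frac{K\Delta}2.$$

By the multiplicative Chernoff bound for independent variables in $[0,1]$, the first event has probability at most $e^{-K\Delta/8}\le e^{-5}$. Since $E[D(U_{(1)})+S_K]\le\Psi_K$, Markov's inequality and (12) bound the probability of the second by $1/6$. This proves the claim.

Let $K_1<2K_0$ be the smallest phase size that is at least $K_0$. By independence, the phase of size $2^iK_1$ begins by time $n$ with probability at most $4^{-i}$.

In step 3, every new arm of rank at most $Z_K$ passes the threshold. By the exact density in (10), the mean waiting time is at most $E[1/Z_K]=2K$. So a phase of size $K$ uses at most $6K$ new arms on average, and the number it uses is independent of its starting time. Therefore

$$E[Q]\le6\left(\sum_{K\le K_1}K+\sum_{i\ge1}4^{-i}2^iK_1\right)\le18K_1\le36K_0,$$

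and (1) completes the proof. □

*Proof of Theorem 4.* Write $H=H(n)$ and $N=H/\Delta$. Definition (2) gives $N\ge\ln(1+n)$ and

$$nD(u)\le\frac\Delta u\left(e^{Nu}-1\right)\le He^{Nu},\qquad0<u\le1.\tag{13}$$

We apply Lemma 3 with $K_0=40\max(N,1/\Delta)$. Let $K\ge K_0$. Then $1/w_K=(3/2)^K\ge e^N\ge n$. The density of $U_{(j+1)}$ is $K\binom{K-1}ju^j(1-u)^{K-1-j}$, so the binomial theorem gives

$$\Psi_K=K\int_0^1D(u)\left(1-\frac u3\right)^{K-1}du.$$

Since $K\ge40$ and $K\ge40N$, we have $(K-1)/3-N\ge3K/10$. By (13),

$$n\Psi_K\le HK\int_0^\infty e^{-3Ku/10}du=\frac{10H}3\le\frac{K\Delta}{12}.$$

Thus (12) holds, and steps 1–3 contribute at most $1440\max(1,H)$.

For step 4, Lemma 2 with $b=2$ and $W=1$ gives the bound

$$nD(\epsilon)+\frac{117\gamma\Delta}\epsilon,\qquad0<\epsilon\le1.\tag{14}$$

At $\epsilon=\epsilon^*(n)$ this is at most $118\gamma/\epsilon^*(n)$.

It remains to obtain the second term of the minimum in (7). If $N\ge\ln(1+\gamma)$, take $\epsilon=\ln(1+\gamma)/N$. Then (13) gives $nD(\epsilon)\le\gamma\Delta/\epsilon$, so (14) is at most $118\gamma H/\ln(1+\gamma)$. If $N<\ln(1+\gamma)$, then by (13) the entire regret is at most

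$$nD(1)\le H\,\frac{e^N-1}N\le\frac{\gamma H}{\ln(1+\gamma)},$$

because $(e^t-1)/t$ is increasing. This proves (7). □

## 5 Tails Outside Assumption 1

A polynomial tail need not satisfy Assumption 1. For example, let $D(\epsilon)=4^{-k}$ on $(4^{-k-1},4^{-k}]$ for $k\ge0$. Then $D(\epsilon)=\Theta(\epsilon)$, but $D(2\epsilon)=D(\epsilon)$ for some $\epsilon$ at every scale. The unknown-tail results of [6] do not apply to such distributions. We cover them by letting the weights decay more slowly.

**Assumption 2.** *There are $b\ge2$, $M\ge1$ and an integer $r\ge1$ such that $D(b\epsilon)\ge2D(\epsilon)$ for $\epsilon\le1/b$, and $D(m\epsilon)\le Mm^rD(\epsilon)$ for $m\ge1$, $m\epsilon\le1$.*

**Theorem 5.** *Let Assumption 2 hold, and let $w_j=e^{-\sqrt j}$. For every $n\ge1$, the regret of the WG Algorithm satisfies*

$$regret(n)\le\frac c{\epsilon^*(n)},$$

*where $c$ depends only on $b$, $M$ and $r$.*

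Every tail function with $D(\epsilon)=\Theta(\epsilon^{1/\beta})$ satisfies Assumption 2. A single anytime algorithm with non-retainable arms therefore attains the optimal order $n^{\beta/(\beta+1)}$ for all the distributions of Example 1. It does not know $\beta$, $\mu^*$ or the implied constants.

*Proof.* Write $\epsilon^*=\epsilon^*(n)$. The constant $W=\sup_je^{\sqrt j}(1+1/b)^{-j}$ is finite. By Lemma 2 with $C=1$ and $\epsilon=\epsilon^*$, step 4 contributes at most $(1+78(b+1)W)/\epsilon^*$.

For the other steps, note that $D(u)\le M(1+(Ku)^r)D(1/K)$ for all $u$, and that

$$E\big[U_{(j+1)}^r\big]=\prod_{i=1}^r\frac{j+i}{K+i}\le\left(\frac{j+r}K\right)^r.$$

Hence $\Psi_K\le c_1D(1/K)$, where $c_1=M\sum_{j\ge0}e^{-\sqrt j}(1+(j+r)^r)$ is finite and at least $1$. Let

$$K_0=\max\left(\frac{40c_1}{\Delta\epsilon^*},\ \ln^2n\right).$$

For $K\ge K_0$ we have $1/w_K\ge n$ and $1/K\le\epsilon^*$, so that $n\Psi_K\le c_1/\epsilon^*\le K\Delta/12$. By Lemma 3, steps 1–3 contribute at most $1440c_1/\epsilon^*+36\Delta\ln^2n$.

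Finally, $\Delta\le D(1)\le M(\epsilon^*)^{-r}D(\epsilon^*)\le M(\epsilon^*)^{-r-1}/n$. Since $\Delta\le1$, this gives $1/\epsilon^*\ge\Delta(n/M)^{1/(r+1)}$. Thus $\Delta\ln^2n\le c_2/\epsilon^*$, where $c_2$ depends only on $M$ and $r$. □

## 6 Conclusion

For deterministic rewards under Assumption 1, we have shown that the optimal order of the regret with an unknown value distribution is $H(n)$, in the sense of Corollary 1. Relative to the benchmark $1/\epsilon^*(n)$, not knowing the distribution costs a constant factor for polynomial tails and a logarithmic factor in the worst case. An unknown horizon and the loss of discarded arms cost only constant factors.

Our bounds do not determine the leading constants, and finding them is a natural next step. Another is the case of stochastic rewards, where the gaps in $S_K$ would have to be estimated by repeated pulls.
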